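\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\begin{document}

\title{On the Turing Completeness of Hybrid Gene Regulatory Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the Turing Completeness of HGRNs}
\institute{}

\maketitle

\begin{abstract}
Wurm and Sun showed that hybrid gene regulatory networks (HGRNs) are Turing powerful, so that their reachability problem is undecidable. We give a short, self-contained proof built on a single operation: one gene falls to zero while another rises from zero. The network has rational celerities and four genes, whose number of levels depends on the machine. It simulates a deterministic one-tape Turing machine in bounded time per step, and the simulating trajectory never slides or bifurcates.
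\end{abstract}

\section{Introduction}

Hybrid gene regulatory networks (HGRNs) \cite{cornillon,behaegel} add continuous time to the discrete gene networks of Thomas \cite{thomas}. The state space is a box cut into unit cubes, and each cube prescribes a constant velocity. A basic question about such a network is whether one set of states can be reached from another. Sun, Folschette and Magnin \cite{sfm} developed methods that answer it for regular trajectories.

Wurm and Sun \cite[Theorem~1]{ws} proved that HGRNs are Turing powerful, which rules out a general method. Theirs is the only earlier proof we know of. For a machine with $n$ states, brought into a normal form, it uses $n+7$ genes: one per state, one for the scanned symbol, four for the tape and two for a clock. The clock schedules separate gadgets that halve, add, copy, double and remove a bit. The trajectory has to be caught on boundaries, and a bifurcation has to be repaired.

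In this work, we replace the clock, the state genes and the gadgets by one operation. One gene falls to zero while another rises from zero, which applies an affine map to a stored number. When the falling gene crosses zero, it becomes the rising gene of the next operation. The network thus keeps its own time, and it can be defined by one formula and a rotation.

Several ingredients are classical. Representing a Turing machine by a piecewise affine map of the plane goes back to Moore \cite{moore} and to Koiran, Cosnard and Garzon \cite{kcg}. Doing arithmetic by running variables at different rates is standard for piecewise-constant derivative (PCD) systems \cite{amp} and hybrid automata \cite{hkpv}. Our cycle of orthants is the one known from negative feedback loops \cite{gp}, and one of our stored numbers acts like the history tape of Bennett \cite{bennett}. In a different gene network model, Ben-Hur and Siegelmann \cite{bs} simulated memory-bounded machines. What we add is the network of Lemma~\ref{ring} and the way the machine is fitted to it. No result of these papers is needed in the proofs.

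Our contributions are:
\begin{itemize}
\item We prove that every deterministic one-tape Turing machine is simulated step by step by an HGRN with four genes and rational celerities, along a trajectory without sliding or indeterminism. The number of levels per gene grows with the machine, whereas in \cite{ws} the number of genes grows and each has at most three levels.
\item We deduce that reachability is undecidable in one fixed HGRN with four genes, and that chaotic trajectories exist.
\end{itemize}

Section~\ref{prelim} fixes the notions we use, Section~\ref{main} contains the proof and its consequences, and Section~\ref{conclusion} lists some questions.

\section{Preliminaries and the Reachability Problem}\label{prelim}

We use the model of \cite{sfm,ws}, written in geometric terms.

\begin{definition}[HGRN]
An HGRN on genes $G_1,\dots,G_N$ consists of a box in $\mathbb R^N$ with integer corners and a \emph{celerity} $c(C)\in\mathbb R^N$ for every unit cube $C=d+[0,1]^N$, $d\in\mathbb Z^N$, in the box. The cubes are the \emph{discrete states}, their facets are the \emph{boundaries}, and $d_i$ is the \emph{level} of $G_i$ in $C$. A \emph{hybrid state} is a cube together with a point of it, its \emph{position}.
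\end{definition}

We also write $G_i$ for the $i$-th coordinate of the position. In \cite{ws} the levels start at $0$. We centre the box at the origin, which only renames them.

A trajectory starts in the interior of a cube. We need just two of the rules that govern it \cite[Definition~4]{ws}:
\begin{description}
\item[(R1)] In the interior of a cube $C$, it moves with velocity $c(C)$.
\item[(R2)] Suppose it arrives at a point on exactly one boundary of $C$, shared with the neighbour $C'$ in direction $i$. If $c(C)_i$ and $c(C')_i$ are both positive or both negative, it passes into $C'$ at once and continues with velocity $c(C')$.
\end{description}
The other rules concern sliding and points on several boundaries, where indeterminism can arise. They will never apply.

\begin{definition}[Plain and chaotic trajectories]
A trajectory is \emph{plain} if it is defined for all times $t\ge0$ and meets boundaries only in the situation of \textup{(R2)}. A trajectory is \emph{chaotic} if its sequence of discrete states is infinite and not eventually periodic.
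\end{definition}

Neither rule leaves a choice, so every trajectory with the same starting point as a plain one is an initial part of it.

\begin{definition}[Reachability problem]
The input is an HGRN and two sets $S,F$ of hybrid states described by linear inequalities. The task is to decide whether some trajectory that starts in $S$ visits $F$.
\end{definition}

Our Turing machines are deterministic and have one two-sided tape. We name the states $1,\dots,n$ and the tape symbols $1,\dots,B-2$, where $B\ge3$ and the blank is $1$. The halting state is $n$, and we let a halting configuration repeat forever.

\begin{definition}[Code of a configuration]
The configuration with state $q$, tape $\dots\ell_2\,\ell_1\,\ell_0\,r_0\,r_1\,r_2\dots$ and head on $r_0$ has the \emph{code} $(x,y)$, where
\[
x=\sum_{i\ge0}\ell_iB^{-i},\qquad y=Bq+\sum_{i\ge0}r_iB^{-i}.
\]
\end{definition}

Let $D=\mathbb Z[1/B]$ be the ring of numbers with a terminating expansion in base $B$. The digits $0$ and $B-1$ are not tape symbols, so the code determines the configuration, and
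\begin{equation}\label{code}
x,y\notin D,\qquad \lfloor x\rfloor=\ell_0,\qquad \lfloor y\rfloor=Bq+r_0 .
\end{equation}
Both $x$ and $y$ are rational, since all but finitely many cells are blank.

\section{Turing completeness and chaos with four genes}\label{main}

General PCD systems may change velocity along arbitrary rational hyperplanes, and they simulate Turing machines \cite{amp}. In an HGRN we only have the integer grid, and we make use of one of its symmetries, the rotation
\[
\rho(a_1,a_2,a_3,a_4)=(-a_4,a_1,a_2,a_3).
\]

\begin{theorem}\label{TC}
HGRNs are Turing powerful. More precisely, from a deterministic one-tape Turing machine $M$ one can compute an HGRN with four genes and rational celerities, a set $F$ given by linear inequalities, and for each input $w$ a rational starting point $s_w$, such that:
\begin{enumerate}
\item[(a)] The trajectory from $s_w$ is plain.
\item[(b)] For $k=0,1,2,\dots$ in turn, it passes through a point $\rho^{3k}(z_k,x_k,y_k,0)$, where $(x_k,y_k)$ is the code of the configuration of $M$ after $k$ steps on $w$. The time between two consecutive such points lies between two positive constants that depend only on $M$.
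\item[(c)] It visits $F$ if and only if $M$ halts on $w$.
\end{enumerate}
\end{theorem}

We first build a network that computes a recurrence, and then write the run of $M$ as such a recurrence.

\begin{lemma}\label{ring}
Let $L\ge2$ be an integer, and let $f_{i,j}$, for $i,j\in\{0,\dots,L-1\}$, be affine maps $\mathbb R\to\mathbb R$ with positive slopes and coefficients in $D$. One can compute an HGRN on $[-L,L]^4$ with rational celerities and the following property. Whenever $u_0,u_1,\ldots\in(1,L)\setminus D$ satisfy
\begin{equation}\label{rec}
u_{t+3}=f_{\lfloor u_{t+1}\rfloor,\lfloor u_{t+2}\rfloor}(u_t)\qquad\text{for all }t\ge0,
\end{equation}
some plain trajectory passes in turn through the points
\[
p_t=\rho^t(u_t,u_{t+1},u_{t+2},0),\qquad t=0,1,2,\dots
\]
Strictly between $p_t$ and $p_{t+1}$, its positions have the form $\rho^t(a,u_{t+1},u_{t+2},b)$ with $a,b>0$. This passage takes time at least $1$ and at most a constant of the network. Before $p_0$ the trajectory has $G_4<0$. If $u_0,u_1,u_2$ are rational, its starting point is rational and computable from them.
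\end{lemma}

\begin{proof}
\emph{The network.} For each pair $i,j$, let $\alpha$ be the slope of $f=f_{i,j}$, and choose $\lambda,\mu\ge1$ in $D$ with $\lambda-\mu=f(1)-1$. In the orthant $P=[0,L]^4$, give the cube with levels $(d_1,i,j,d_4)$ the celerity $(-v_1,0,0,v_4)$, where
\[
v_1=\begin{cases}1/\lambda&\text{if }d_1=0,\\ 1/\alpha&\text{if }d_1>0,\end{cases}
\qquad\qquad
v_4=\begin{cases}1/\mu&\text{if }d_4=0,\\ 1&\text{if }d_4>0.\end{cases}
\]
We have $\rho^8=\mathrm{id}$, and the orthants $P,\rho P,\dots,\rho^7P$ are distinct: their sign patterns are $({+}{+}{+}{+})$, $({-}{+}{+}{+})$, $({-}{-}{+}{+})$, $({-}{-}{-}{+})$ and the negatives of these. We may therefore put $c(\rho^tC)=\rho^tc(C)$ for every cube $C$ in $P$. All other cubes get celerity $0$. The network and the rules (R1), (R2) are invariant under $\rho$.

\emph{Entering an orthant.} The point $(0,u_t,u_{t+1},u_{t+2})$ lies on just one boundary, between $P$ and $\rho P$. The celerities on its two sides have signs $(-,0,0,+)$ and $(-,-,0,0)$, so (R2) applies. The image of this point under $\rho^{t-1}$ is $p_t$. Hence at $p_t$ the trajectory crosses from $\rho^{t-1}P$ into $\rho^tP$. As starting point we take $p_0-\varepsilon c(C)$, where $C$ is the cube of $\rho^{-1}P$ that contains $p_0$, and $\varepsilon>0$ is a rational small enough for this point to be interior to $C$. In particular, $G_4<0$ until $p_0$ is reached.

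\emph{Traversing an orthant.} By symmetry, it suffices to follow the motion through $P$ from $(u_t,u_{t+1},u_{t+2},0)$, counting time from $0$. The genes $G_2$ and $G_3$ rest at non-integer values, so $f,\alpha,\lambda,\mu$ stay fixed and $f(u_t)=u_{t+3}$. The gene $G_1$ falls to $0$ in time
\[
T=\alpha(u_t-1)+\lambda=f(u_t)-f(1)+\lambda=\mu+(u_{t+3}-1).
\]
This is exactly the time that $G_4$ needs to rise from $0$ to $u_{t+3}$. So the motion ends in
\[
(0,u_{t+1},u_{t+2},u_{t+3})=\rho(u_{t+1},u_{t+2},u_{t+3},0),
\]
as required, and $1<T<\mu+L$.

It remains to check that (R2) applies to every boundary on the way. None is an outer boundary of the box, because $u_t,u_{t+3}<L$, and all celerities in $P$ have the same signs. Moreover, $G_4$ is an integer only at the times $0,\mu,\mu+1,\dots$, which lie in $D$. The gene $G_1$ is an integer only at the times $T,\,T-\lambda,\,T-\lambda-\alpha,\,T-\lambda-2\alpha,\dots$, which lie outside $D$ because $u_{t+3}$ does. So two boundaries are never met at once.\hfill$\blacksquare$
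\end{proof}

\begin{proof}[of Theorem~\ref{TC}]
Let $K$ be the least power of $B$ with $K\ge B(n+1)$, and let $L=BK$. Every code satisfies $1<x<B-1$ and $B<y<K$. Call
\[
m=K\lfloor x\rfloor+\lfloor y\rfloor
\]
its \emph{label}, so that $K\le m<L$. The label determines $\lfloor x\rfloor$ and $\lfloor y\rfloor$, and thus by \eqref{code} the state and the scanned symbol. It therefore determines the next state $q'$, the written symbol $b$ and the move of the head. Shifting digits gives the next code $(x',y')$:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{move}&x'&y'\\ \hline
\text{right}&b+x/B&Bq'+B(y-\lfloor y\rfloor)\\
\text{left}&B(x-\lfloor x\rfloor)&Bq'+\lfloor x\rfloor+(b+y-\lfloor y\rfloor)/B\\
\text{none}&x&Bq'+b+(y-\lfloor y\rfloor)
\end{array}
\]
So $x'=X_m(x)$ and $y'=Y_m(y)$, where $X_m$ and $Y_m$ are affine maps that depend only on $m$ and have positive slopes and coefficients in $D$. For integers $m$ that are not labels, let $X_m$ and $Y_m$ be the identity.

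Let $m_k$ be the label of $(x_k,y_k)$. To keep it available while $x_k$ and $y_k$ are updated, we write it in front of a third number:
\[
z_0=K+\frac1{B-1},\qquad z_{k+1}=m_k+\frac{z_k}{L}.
\]
By induction, $z_k\in(K,L)\setminus D$ and $\lfloor z_{k+1}\rfloor=m_k$. Hence all terms of
\[
(u_0,u_1,u_2,\dots)=(z_0,x_0,y_0,\;z_1,x_1,y_1,\;\dots)
\]
lie in $(1,L)\setminus D$. This sequence satisfies \eqref{rec} for
\[
f_{i,j}(u)=\begin{cases}
Ki+j+u/L&\text{if }i,j<K,\\
X_j(u)&\text{if }j\ge K,\\
Y_i(u)&\text{if }j<K\le i.
\end{cases}
\]
Indeed, $z_k$ is followed by $x_k,y_k$, so the first case applies and gives $z_{k+1}$. Next, $x_k$ is followed by $y_k,z_{k+1}$, so the second case gives $X_{m_k}(x_k)=x_{k+1}$. Finally, $y_k$ is followed by $z_{k+1},x_{k+1}$, so the third case gives $Y_{m_k}(y_k)=y_{k+1}$.

The maps $f_{i,j}$ do not depend on $w$, and they have positive slopes and coefficients in $D$, as $L$ is a power of $B$. Lemma~\ref{ring} now provides the network and the point $s_w$, and proves (a) and (b).

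For (c), define $F$ by
\[
G_1,G_2,G_4>0,\qquad Bn<G_3<B(n+1).
\]
All four coordinates of the trajectory are positive exactly when it is strictly between $p_t$ and $p_{t+1}$ for a multiple $t$ of $8$, and then $G_3=u_{t+2}$. The terms of the sequence in the interval $(Bn,B(n+1))$ are exactly the $y_k$ of halting configurations. So if $F$ is visited, $M$ halts. Conversely, if $M$ halts, then $y_k$ lies in this interval for all large $k$. Taking $t=3k$ with $k$ a large multiple of $8$, we see that $F$ is visited.\hfill$\blacksquare$
\end{proof}

\begin{corollary}
The reachability problem is undecidable, even for one fixed HGRN with four genes and rational celerities, one fixed set $F$, and sets $S$ that consist of a single rational point.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{TC} to a universal machine. The map $w\mapsto\{s_w\}$ reduces its halting problem to reachability.\hfill$\blacksquare$
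\end{proof}

\begin{corollary}
Some HGRN with four genes has a trajectory that is both plain and chaotic.
\end{corollary}

\begin{proof}
Take a machine whose sequence of states is not eventually periodic, such as one that sweeps back and forth over an ever longer block of marks. Its trajectory changes orthant exactly at the points $p_t$, and the cube entered at $p_t$ determines $\lfloor u_t\rfloor$. If the sequence of discrete states were eventually periodic, then so would be the sequence of these cubes, and hence the sequence $\lfloor y_k\rfloor=\lfloor u_{3k+2}\rfloor$. By \eqref{code}, this contradicts the choice of the machine.\hfill$\blacksquare$
\end{proof}

Note that our network has $(2L)^4$ discrete states, where $L<B^3(n+1)$. This is polynomial in the size of $M$, while the network of \cite{ws} has at least $2^n$ discrete states.

\section{Conclusion and Further Questions}\label{conclusion}

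We derived the Turing completeness of HGRNs from one motion in one orthant, repeated by symmetry. The proof also shows that undecidability and chaos require neither sliding nor indeterminism.

We leave the following questions:
\begin{description}
\item[1.)] Is there an equally short proof with three genes? A natural attempt is to use reversible machines and drop the history $z_k$.
\item[2.)] How many genes are needed if each may have only two levels?
\item[3.)] Can the construction be adapted to the induced HGRNs of \cite{ws}, whose computational power is left open there?
\end{description}

\end{document}
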